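\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{algorithm,algpseudocode,appendix,hyperref}
\usepackage[capitalize]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{The Economic Horizon of Relax-and-Round Unit Commitment:
A Sharp Law for Fleet Size and Foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relax-and-round methods for unit commitment (\textbf{UC}) are aimed at long
horizons and short market intervals, where the classical Shapley--Folkman
error bound is vacuous. We determine the worst-case cost of rounding in this
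regime. Suppose that $n$ units can each change schedules within a fixed time,
called an epoch, and that the rounding sees $L$ epochs further ahead than the
convex hull relaxation. We prove that the optimal loss per epoch is
\[
 \Theta\big(\sqrt n\,(L+1)^{-1/4}+n^{1/3}\big),
\]
in the worst case over horizon length, time resolution and scenario tree.
A polynomial-time algorithm attains this bound. No policy does better, even
for identical units with a minimum down time and individual availability
windows. The worst-case relative duality gap is therefore $\Theta(n^{-2/3})$
for deterministic UC and $\Theta(n^{-1/2})$ for multistage stochastic UC.
Order $n^{2/3}$ epochs of foresight are necessary and sufficient to come
within $O(n^{1/3})$ per epoch of a clairvoyant operator.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Grid operators face growing numbers of small generators and loads that change
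within minutes. Both trends enlarge UC problems and make relax-and-round
methods attractive. Regev et al.~\cite{regev} commit over 20,000 units at
5-minute intervals in this way, and observe that looking ahead lowers costs.
They also prove that their relative error vanishes as the fleet grows. That
theorem concerns one period, omits the horizon term of the objective, and
assumes that a feasible rounding exists. A sequel lists an approximation bound
against the optimum as future work~\cite{brody}. This leaves two questions.
How accurate can rounding be over a long, finely divided horizon? How far
ahead must it look?

The classical answer to the first question uses the Shapley--Folkman
lemma~\cite{aubin,bertsekas}: at most about one unit per coupling constraint
is fractional. There is a constraint for every period, so this says nothing
once periods outnumber units. One week already has 2016 five-minute periods.
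Refinements~\cite{udell,kerdreux,dey} exploit inactive constraints, sampling
or smoothness. In stochastic UC~\cite{takriti,dentcheva} the count is larger
still, since every node of the scenario tree has a constraint.

Another approach rounds the units independently at random. It loses order
$\sqrt n$ units' worth of cost per unit of time, regardless of the horizon.
Bonnans et al.~\cite{bonnans} obtain a better dimension-free rate when the
system cost has a Lipschitz gradient. Demand constraints and shortage
penalties lack this property. For them, we know of no earlier bound below
$\sqrt n$ that is uniform in both horizon and resolution.

This paper contributes:
\begin{itemize}
\item A rounding algorithm that loses $O(\sqrt n\,(L+1)^{-1/4}+n^{1/3})$ per
epoch with $L$ epochs of foresight. It respects ramping, runtime and daily
start constraints (\cref{thm:upper}).
\item A matching lower bound for every $n$ and $L$, valid for all policies
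regardless of running time (\cref{thm:lower}).
\item The length, $\Theta(n^{2/3})$ epochs, of the horizon needed to come
within $O(n^{1/3})$ per epoch of the clairvoyant optimum (\cref{cor:horizon}).
\item For deterministic UC, a rounding with error $O(n^{1/3})$ in all periods
simultaneously. Given a reserve margin, it meets hard constraints exactly and
gives the sharp order of the duality gap (\cref{thm:uniform,cor:hard}).
\end{itemize}
The results have the following limits:
\begin{itemize}
\item We round the convex hull relaxation, with an algorithm different from
that of~\cite{regev}. The relaxed solution is an input; see~\cite{guan} for
extended formulations. Alternating current power flow is not covered.
\item The rates are worst-case orders of growth, and we report no simulations.
The lower bound uses availability that varies by unit and by day.
\end{itemize}

Our methods draw on discrepancy theory~\cite{bansal}. Rounding in stages
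follows the partial coloring method. The use of bounded variation follows work
on the discrepancy of permutations~\cite{sst}. Gupta et al.~\cite{gupta} trade
discrepancy against sign changes when vectors arrive over time, whereas here
the constraints arrive. K{\i}z{\i}lda\u{g} and Li~\cite{kizildag} use a convex
program that trades residual against flip cost for random matrices, which is
similar in spirit to our repair step.

\cref{sec:main} gives the model, the algorithm, the worst-case system and the
results. \cref{sec:conclusion} lists open questions. Appendices~\ref{app:upper},
\ref{app:lower} and~\ref{app:hard} contain the formal statements and proofs.
Throughout, $C$ and $c$ denote positive absolute constants that may change
from line to line.

\section{Horizon-Aware Rounding}\label{sec:main}
\subsection{Mathematical Formulation}\label{sec:model}

Time consists of $H$ epochs of fixed physical length, each divided into $Q$
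periods. There are finitely many exogenous scenarios, and the data of a period
are revealed in that period. Each unit has a state, with a given initial
value. Its nonempty set of feasible decisions and the resulting next state
depend only on its current state and the revealed data. A \emph{schedule} is a
feasible sequence of decisions.

A schedule $x_i$ of unit $i$ has a \emph{profile} $f_{i,h}(x_i)\in[0,1]^d$ in
epoch $h$. It is determined by the state at the start of the epoch, the
decisions within it, and the data revealed by its end. Typically it lists the
unit's normalized cost for the epoch, then its output in each period, then its
reserve in each period. Write $f_h(x)\doteq\sum_if_{i,h}(x_i)$. The UC problem is
\begin{equation}\label{eq:uc}
 \min\ \E\sum_{h=1}^H F_h\big(f_h(x)\big),
\end{equation}
where $F_h:\R^d\to\R$ is convex and is known by the end of epoch $h$.
Typically $F_h$ is the cost coordinate plus penalties for imbalance and
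reserve shortage. Appendix~\ref{app:hard} replaces the penalties by hard
constraints.

For $v\in\R^d$ let $\var(v)\doteq|v_1|+\sum_{k<d}|v_{k+1}-v_k|+|v_d|$. This
quantity is subadditive under concatenation and unchanged by padding with
zeros at either end. We make three assumptions in every scenario.
\begin{enumerate}
\item[(A1)] \emph{Bounded variation.} Every profile has $\var\le V$, where $V\ge1$.
\item[(A2)] \emph{Recovery.} Any state that a unit can reach at the end of
epoch $h$ can be reached from any state that it can reach at the end of epoch
$h-1$.
\item[(A3)] \emph{Bounded penalties.} $|F_h(s)-F_h(s')|\le\kappa\|s-s'\|_\infty$.
\end{enumerate}

These assumptions do not deteriorate as $Q$ grows. Ramp rates in MW per minute
and limits on daily starts give (A1). Penalties per MWh, or per MW of peak
shortage, give (A3). For (A2), consider the units of~\cite{regev}. Let $\tau$
be a whole number of days that bounds their minimum times and the duration of
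every full ramp. Within $5\tau$ a unit can be off and free to start. If the
target schedule is off at some time in the next $3\tau$, the unit copies it
from then on. Otherwise the unit starts at once, ramps until the two outputs
meet, and then copies it. Runtime counters, capped at $\tau$, agree after a
further $\tau$. So an epoch of length $10\tau$ suffices.

A policy has \emph{foresight} $L\in\{0,1,\dots,\infty\}$ if its decision in
period $t$ uses only data revealed by period $t+LQ$. Let $\OPT_L$ be the
optimal value of \cref{eq:uc} over such policies. A \emph{relaxed plan} $\mu$
gives each unit a finitely supported distribution $\mu_i$ on its own policies
with foresight $0$. We call these policies \emph{labels}. The plan is charged
as in \cref{eq:uc}, with $f_h(\mu)\doteq\sum_i\E_{x_i\sim\mu_i}f_{i,h}(x_i)$ in
each scenario. The infimum $\OPT_C$ over relaxed plans is the convex hull, or
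Lagrangian, bound. Forecasts available to the relaxation are part of the data,
so $L$ is the additional notice given to the rounding. \cref{tab:symbols}
collects the notation.

\begin{table}[htbp]
\centering\small
\begin{tabularx}{\linewidth}{lX}
\toprule
\textbf{Symbol}&\textbf{Description}\\
\midrule
$x_i(h)$ & Label assigned to unit $i$ in epoch $h$\\
$k_h$ & Number of units whose label changes from epoch $h-1$ to $h$, with $k_1=0$\\
$\mu,\rho,\nu$ & Families of distributions on labels\\
$M(\rho)$ & Fractional mass $\sum_i\big(1-\max_\omega\rho_i(\omega)\big)$\\
\midrule
$n,H,Q$ & Numbers of units, epochs, and periods per epoch\\
$L$ & Foresight, in epochs\\
$V,\kappa$ & Constants in (A1) and (A3)\\
\bottomrule
\end{tabularx}
\caption{Quantities used in rounding (top) and problem parameters (bottom).}
\label{tab:symbols}
\end{table}

With one epoch of foresight, any assignment of labels can be made physically
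feasible by \emph{splicing}. A unit whose label is unchanged follows that
label. A unit whose label changes uses (A2) to reach, by the end of the epoch,
the state of its new label. By induction, every unit ends every epoch in the
state of its current label. Profiles lie in $[0,1]^d$, so the realized total
profile $s_h$ satisfies
\begin{equation}\label{eq:splice}
 \|s_h-f_h(\mu)\|_\infty\le\|f_h(x(h))-f_h(\mu)\|_\infty+k_h .
\end{equation}

We control both terms on the right with one linear program (\textbf{LP}). It
takes distributions $\rho_i$, sampled labels $x_i$, a vector $g_i(\omega)$ for
each label $\omega$, and a weight $\Lambda>0$. With
$g(\rho)\doteq\sum_i\E_{\omega\sim\rho_i}g_i(\omega)$, the \emph{repair LP} is
\begin{equation}\label{eq:repair}
 R(x)\doteq\min_\nu\ \sum_i\big(1-\nu_i(x_i)\big)
 +\Lambda\,\|g(\nu)-g(\rho)\|_\infty ,
\end{equation}
where $\nu_i$ ranges over distributions on the support of $\rho_i$. Its
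solution is again fractional, but has less fractional mass. We round it
recursively on shorter blocks of time.

A \emph{block of length $\ell$} is a nonempty set
$\{k\ell+1,\dots,(k+1)\ell\}\cap\{1,\dots,H\}$ with $k$ an integer. Let
$C_0\ge1$ be the constant in \cref{lem:repair}, and set
\begin{equation}\label{eq:scales}
 N_j\doteq2^{-j}n,\qquad
 \bar\ell_j\doteq\min\big\{L,\ (2C_0)^{-4/3}N_j^{2/3}V^{-1/3}\big\}.
\end{equation}
Let $J\ge0$ be the first index with $\bar\ell_J<1$. For $j<J$, let $\ell_j$ be
the largest power of two not exceeding $\bar\ell_j$. Blocks of successive
lengths are then nested. \cref{alg:round} gives the procedure. It solves
at most $H(1+\log_2n)$ LPs, and evaluates labels only along the realized
scenario.

\begin{algorithm}[htbp]
\caption{Sample, repair and recurse}\label{alg:round}
\begin{algorithmic}[1]
\Procedure{Round}{$B,\rho,j$}
 \State Draw $x_i\sim\rho_i$ independently for all units $i$
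 \If{$j=J$}
  \State $x(h)\gets x$ for all $h\in B$
 \Else
  \For{each block $B'\subseteq B$ of length $\ell_j$, in time order}
   \State Solve \cref{eq:repair} for $\nu$, with $g_i=(f_{i,h})_{h\in B'}$ and $\Lambda=\ell_j$
   \State \Call{Round}{$B',\nu,j+1$}
  \EndFor
 \EndIf
\EndProcedure
\State Run \Call{Round}{$\{1,\dots,H\},\mu,0$}, handling each block of length $\ell_0$ when it begins
\State Operate the units by splicing the labels $x(h)$
\end{algorithmic}
\end{algorithm}

\subsection{Worst-Case System Details}\label{sec:system}

The lower bound uses the following system. Its parameters are a power of two
$r$, a positive integer $b$, and a matrix $Z\in\{\pm1\}^{T\times m}$ with
$m=r^2$. Appendix~\ref{app:lower} chooses them.

An epoch is one day, made up of a morning shift and an evening shift of $4q$
periods each, where $q=2r$. Thus $Q=8q$. Every unit produces $1$ when on, has
a minimum down time of $6q$ periods, and is initially off and free to start.
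On each day it has an arrival period $a\in\{1,\dots,q\}$, and it may run only
in periods $a,\dots,2q$ of either shift. Such windows arise when a generator
shares an export line with an uncontrollable inverter-based resource.

The units form $r$ groups. Each group has $m$ classes, and each class has $b$
units. Any remaining units are never available and are ignored. Days are
divided into blocks of length $T$. At the start of block $j$, an independent
uniform sign $\sigma_i^j$ is revealed for each unit $i$. Suppose that $i$ is in
class $k$ of group $g$. On day $t$ of the block, it arrives in period $2g-1$
if $\sigma_i^jZ_{tk}=1$, and in period $2g$ otherwise.

The load $D_t$ in period $t$ is half the number of available units. Energy is
measured in unit-days. Generated energy costs $1$ and unserved energy costs
$2$. If $P_t$ is the total output, one day costs
\begin{equation}\label{eq:daycost}
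 \frac1Q\sum_t\big(P_t+2(D_t-P_t)_+\big)=\frac1Q\sum_t\big(D_t+|D_t-P_t|\big).
\end{equation}

The down time forbids two runs in one shift and runs in consecutive shifts. It
imposes no other restriction. With the profile (cost, outputs), (A1) and (A3)
hold with $V=\kappa=3$. For (A2), a unit stays off in the morning and copies
the target in the evening.

Let each unit mix equally between serving all of its morning windows and
serving all of its evening windows. This plan needs no foresight and has
$P_t=D_t$. It is optimal by \cref{eq:daycost}, so $\OPT_C=\E\sum_tD_t/Q$.

\subsection{Results}

Fix $V,\kappa\ge3$. Let $\Gamma(n,L)$ be the supremum of $(\OPT_L-\OPT_C)/H$
over all instances with $n$ units that satisfy (A1)--(A3). The horizon,
resolution and scenario tree are unrestricted. \cref{thm:upper,thm:lower} give
\begin{equation}\label{eq:law}
 \boxed{\ \Gamma(n,L)=\Theta\!\left(\frac{\sqrt n}{(L+1)^{1/4}}+n^{1/3}\right)}
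\end{equation}
for all $n$ and $L$, with constants depending only on $V$ and $\kappa$.
\cref{tab:law} lists the regimes.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lcc}
\toprule
\textbf{Setting}&\textbf{Loss per epoch}&\textbf{Relative loss}\\
\midrule
Multistage stochastic duality gap ($L=0$)&$n^{1/2}$&$n^{-1/2}$\\
Foresight $1\le L\le n^{2/3}$&$n^{1/2}L^{-1/4}$&$n^{-1/2}L^{-1/4}$\\
Foresight $L\ge n^{2/3}$&$n^{1/3}$&$n^{-2/3}$\\
Deterministic duality gap&$n^{1/3}$&$n^{-2/3}$\\
\bottomrule
\end{tabular}
\caption{Sharp worst-case orders. Relative losses refer to systems with total
cost of order $nH$, which include the worst-case system.}
\label{tab:law}
\end{table}

The exponents come from one tradeoff. On a block of $\ell$ epochs, moving
about $K$ units away from a random sample reduces its error to order
$n\sqrt\ell/K$. The moves cost $K/\ell$ per epoch. The two terms balance at
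$K=\sqrt n\,\ell^{3/4}$, where both equal $\sqrt n\,\ell^{-1/4}$. At
$\ell=n^{2/3}$ the whole fleet is being moved, and the improvement stops.

The last row of \cref{tab:law} also holds under hard constraints with a
reserve margin (\cref{cor:hard}). The duality gap is the minimum total uplift
under convex hull pricing~\cite{gribik}, so that row also gives the worst-case
order of uplift per epoch.

\section{Conclusions and Further Work}\label{sec:conclusion}

The relative error of relax-and-round UC can be made to vanish with fleet size
at a rate independent of the horizon and the market interval. \cref{eq:law}
gives the best possible rate for every amount of foresight. Worst-case
rounding loss falls with the fourth root of foresight until about $n^{2/3}$
epochs, and further foresight gains only a constant factor.

Three questions remain. First, the gap may be smaller for a single-bus fleet
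in which only the load varies over time. Second, we have not determined the
sharp stochastic gap when the relaxation and the policy share the same
$L$-epoch forecast and $1\ll L\ll n^{2/3}$. Third, our constants are large, and
the practical value of the repair LP needs to be tested on market data.

\begin{appendices}
\section{Accuracy of the rounding}\label{app:upper}

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3). For any relaxed plan $\mu$ and any $L$, \cref{alg:round}
gives a feasible policy with foresight $L$. In every scenario, its cost
exceeds that of $\mu$ by at most
\[
 C\kappa H\Big(\sqrt n\,\big(V/(L+1)\big)^{1/4}+(Vn)^{1/3}\Big)
\]
in expectation over its own random draws. In particular, this quantity bounds
$\OPT_L-\OPT_C$.
\end{theorem}

The proof rests on a bound for the repair LP that does not involve the number
of coordinates. We use two published facts. On $\R^p$ let
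$|a|^2\doteq\frac1p\sum_ia_i^2$, and let $\mathcal N(S,\epsilon)$ be the number
of $\epsilon$-balls in this norm needed to cover a set $S\subseteq[-1,1]^p$.
\begin{enumerate}
\item[(F1)] If $\mathcal N(S,\epsilon)\le10\epsilon^{-2}$ for $0<\epsilon<1$,
then $\log\mathcal N(\conv S,\epsilon)\le C/\epsilon$ for all $\epsilon>0$
(\cite[Theorem 2.6.9]{vdvw}; see also \cite{ball}).
\item[(F2)] For independent uniform signs $\varepsilon_i$, Dudley's inequality
gives
$\E\sup_{a\in S}\sum_i\varepsilon_ia_i\le
C\sqrt p\int_0^1\sqrt{\log\mathcal N(S,\epsilon)}\,d\epsilon$
(\cite[Corollary 2.2.8]{vdvw}).
\end{enumerate}

\begin{lemma}\label{lem:repair}
There is an absolute constant $C_0\ge1$ with the following property. Suppose
that all $g_i(\omega)$ have entries in $[0,1]$ and $\var(g_i(\omega))\le W$,
where $W\ge1$. If the $x_i\sim\rho_i$ are independent, then
\[
 \E R(x)\le C_0\sqrt{\Lambda M(\rho)}\;W^{1/4}.
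\]
\end{lemma}

\begin{proof}
Draw an independent copy $x'$ of $x$, and put $v_i=g_i(x_i)-g_i(x_i')$. Define
\[
 \Phi(x,x')=\min_{0\le\theta_i\le1}\ \sum_i\theta_i
 +\Lambda\Big\|\sum_i(1-\theta_i)v_i\Big\|_\infty ,
\]
and let $\theta=\theta(x,x')$ be a minimizer. For fixed $x$, take
$\nu_i=\E_{x'}[(1-\theta_i)\delta_{x_i}+\theta_i\delta_{x_i'}]$, where $\delta$
denotes a point mass. Then $1-\nu_i(x_i)\le\E_{x'}\theta_i$ and
$g(\nu)-g(\rho)=\E_{x'}\sum_i(1-\theta_i)v_i$. By convexity of the norm,
$R(x)\le\E_{x'}\Phi(x,x')$.

Let $\varphi(u)=\max\{-1,\min\{u,1\}\}$. The bilinear minimax theorem gives
\[
 \Phi=\max_{\|z\|_1\le\Lambda}\sum_i\min\{1,\ip z{v_i}\}
 \le\max_{\|z\|_1\le\Lambda}\sum_i\varphi(\ip z{v_i}).
\]
Condition on the unordered pairs $\{x_i,x_i'\}$, and keep only the $p$ indices
with $x_i\ne x_i'$. If $p=0$ then $\Phi=0$. Otherwise
$v_i=\varepsilon_i\bar v_i$, with fixed vectors $\bar v_i$ and independent
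uniform signs $\varepsilon_i$. Since $\varphi$ is odd, the last maximum equals
$\sup_{u\in U}\sum_i\varepsilon_iu_i$, where
\[
 U=\big\{(\varphi(\ip z{\bar v_i}))_i:\|z\|_1\le\Lambda\big\}\subseteq[-1,1]^p.
\]

We now cover $U$. Let $a_k\in[-1,1]^p$ list the $k$th entries of the
$\bar v_i$, and let $a_0=0$. The numbers
$w_k=\frac1p\sum_{1\le j\le k}\|a_j-a_{j-1}\|_1$ lie in $[0,2W]$, and
\[
 |a_k-a_l|^2\le\tfrac2p\|a_k-a_l\|_1\le2|w_k-w_l|.
\]
Divide $[0,2W]$ into intervals of length at most $\epsilon^2W/2$. This shows
that $S=\{\pm a_k/\sqrt W\}_k$ satisfies the hypothesis of (F1). The set $U$ is
the image of $\Lambda\sqrt W\conv S$ under the coordinatewise map $\varphi$,
which does not increase distances. Hence
$\log\mathcal N(U,\epsilon)\le C\Lambda\sqrt W/\epsilon$. By (F2), the
conditional expectation of $\Phi$ is at most $C\sqrt{p\Lambda}\,W^{1/4}$.

Finally, $\Pr(x_i\ne x_i')\le2(1-\max_\omega\rho_i(\omega))$, so
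$\E p\le2M(\rho)$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of \cref{thm:upper}]
Fix a scenario. All expectations below are over the algorithm's draws.

If $L=0$ then $J=0$, and each unit follows one sampled label throughout. This
requires no foresight. For every $\nu$ we have
$\|f_h(x)-f_h(\nu)\|_\infty\le\sum_i(1-\nu_i(x_i))$. So \cref{lem:repair}, with
$g_i=f_{i,h}$ and $\Lambda=1$, gives
$\E\|f_h(x)-f_h(\mu)\|_\infty\le C_0\sqrt n\,V^{1/4}$. The claim follows from (A3).

Now let $L\ge1$. Labels have foresight $0$ and $\ell_0\le L$. Hence all
profiles and states needed in a block of length $\ell_0$ are known when it
begins, and the policy has foresight $L$.

For an epoch $h$, let $\rho_h^j$ and $x_h^j$ be the distributions and the
sample in the depth-$j$ call containing $h$. Thus $\rho_h^0=\mu$ and
$x_h^J=x(h)$. For $j<J$, let $R_h^j$ be the value of the LP that produces
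$\rho_h^{j+1}$, and put
\[
 K_j\doteq C_0\sqrt{N_j}\;\ell_j^{3/4}V^{1/4}.
\]
By \cref{eq:scales}, $K_j\le N_j/2=N_{j+1}$. We claim that
\begin{equation}\label{eq:induction}
 \E M(\rho_h^j)\le N_j\quad(j\le J),\qquad \E R_h^j\le K_j\quad(j<J).
\end{equation}
The first bound holds for $j=0$. Given the first bound at $j$, the second
follows from \cref{lem:repair} with $W=V\ell_j$, applied conditionally on
$\rho_h^j$, and from Jensen's inequality. Since $M(\rho_h^{j+1})\le R_h^j$, the
first bound then holds at $j+1$.

Consider the first term of \cref{eq:splice}. The LP at depth $j$ changes $f_h$
by at most $R_h^j/\ell_j$. Comparison with an independent copy shows that the
last sample changes it by at most $2\E M(\rho_h^J)$ in expectation. Therefore
\begin{equation}\label{eq:error}
 \E\|f_h(x(h))-f_h(\mu)\|_\infty\le\sum_{j<J}K_j/\ell_j+2N_J .
\end{equation}

Next consider $k_h$ for $h\ge2$. By \cref{eq:repair,eq:induction}, $x_h^{j+1}$
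and $x_h^j$ differ in at most $K_j$ units in expectation. If no $\ell_j$
divides $h-1$, then $k_h=0$. Otherwise let $j_0$ be the first index for which
it does. Then $x_{h-1}^{j_0}=x_h^{j_0}$, so $\E k_h\le2\sum_{j_0\le j<J}K_j$.
Every $\ell_j$ in this sum divides $h-1$, and a given $\ell_j$ does so for at
most $H/\ell_j$ epochs. Hence
\begin{equation}\label{eq:changes}
 \E\sum_hk_h\le2H\sum_{j<J}K_j/\ell_j .
\end{equation}

Since $\ell_j>\bar\ell_j/2$,
\[
 K_j/\ell_j=C_0\sqrt{N_j}\,(V/\ell_j)^{1/4}
 \le C\big(\sqrt{N_j}\,(V/L)^{1/4}+(VN_j)^{1/3}\big),
\]
and both terms decrease geometrically in $j$. Also, $\bar\ell_J<1$ gives
$N_J\le\min\{n,4C_0^2\sqrt V\}\le C(Vn)^{1/3}$. Combining
\cref{eq:splice,eq:error,eq:changes} with (A3) proves the cost bound.
Averaging over scenarios and fixing a best random seed gives the bound on
$\OPT_L-\OPT_C$.
\end{proof}

\section{Optimality of the rate}\label{app:lower}

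\begin{theorem}\label{thm:lower}
For all $n$ and $L$, and all sufficiently large $H$, some system from
\cref{sec:system} has $n$ units, $\OPT_C=\Theta(nH)$, and
\[
 \OPT_L-\OPT_C\ge cH\big(\sqrt n\,(L+1)^{-1/4}+n^{1/3}\big).
\]
It has $Q\le16n^{1/3}$ periods per day, and it is deterministic if
$L+1>n^{2/3}$.
\end{theorem}

A policy may move any unit between shifts on any day. We therefore need a
matrix $Z$ whose rows cannot be balanced even by a vector that changes over
time, unless it changes substantially.

\begin{lemma}\label{lem:rigid}
There is an absolute power of two $A\ge4$ such that the following holds. For
every power of two $m$ and $T=Am$, there are $Z_1,\dots,Z_T\in\{\pm1\}^m$ such
that all $y_0,\dots,y_T\in\R^m$ satisfy
\[
 \frac1{\sqrt m}\sum_{t=1}^T|\ip{Z_t}{y_t}|+\sum_{t=1}^T\|y_t-y_{t-1}\|_1
 \ \ge\ \frac12\|y_0\|_1 .
\]
\end{lemma}

\begin{proof}
Choose the entries of $Z$ independently and uniformly. For
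$y=(y_1,\dots,y_T)$ define
\[
 \TV(y)=\sum_{t=2}^T\|y_t-y_{t-1}\|_1,\qquad
 \lambda=\frac T{\sqrt m},\qquad
 \|y\|=\sum_{t=1}^T\|y_t\|_2+\lambda\TV(y).
\]
We first show that
\begin{equation}\label{eq:width}
 \E\sup_{\|y\|\le1}\sum_t\ip{Z_t}{y_t}\le C/\sqrt A .
\end{equation}

Use the orthonormal Haar basis of $\R^T$. Level $k$, for $0\le k<\log_2T$, has
$2^k$ functions with disjoint supports. Each equals $\pm(2^k/T)^{1/2}$ on the
two halves of an interval of length $2^{-k}T$. Add the constant function to
level $0$. For a basis function $\psi$, let $\hat Z_\psi=\sum_t\psi(t)Z_t$ and
$\hat y_\psi=\sum_t\psi(t)y_t$. Then
$\sum_t\ip{Z_t}{y_t}=\sum_\psi\ip{\hat Z_\psi}{\hat y_\psi}$. At level $k$,
split $\hat Z_\psi=u_\psi+v_\psi$, where $u_\psi$ keeps the entries of absolute
value at most $k$. In particular, $u_\psi=0$ at level $0$.

For $k\ge1$, pairing the two halves of each support shows that the sum of
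$\|\hat y_\psi\|_1$ over level $k$ is at most $(2^{-k}T)^{1/2}\TV(y)$. So for
$\|y\|\le1$,
\[
 \sum_\psi\ip{u_\psi}{\hat y_\psi}
 \le\sum_{k\ge1}k\,2^{-k/2}\sqrt T/\lambda\le C/\sqrt A .
\]
Each entry of $\hat Z_\psi$ has fourth moment at most $3$, and exceeds $k$ in
absolute value with probability at most $2e^{-k^2/2}$. By Cauchy--Schwarz,
$\E\|v_\psi\|_2^2\le3me^{-k^2/4}$ at level $k$. Also,
$\|\hat y_\psi\|_2\le(2^k/T)^{1/2}$ when $\|y\|\le1$. Thus
\[
 \E\sup_{\|y\|\le1}\sum_\psi\ip{v_\psi}{\hat y_\psi}
 \le\sum_{k\ge0}2^{k+1}(2^k/T)^{1/2}\sqrt{3m}\,e^{-k^2/8}\le C/\sqrt A .
\]
This proves \cref{eq:width}.

Let $\varepsilon_t$ be independent uniform signs. Symmetrization and the
contraction principle~\cite[Chapters 4 and 6]{ledoux} give, in turn,
\begin{align*}
 \E\sup_{\|y\|\le1}\sum_t\big(\E|\ip{Z_t}{y_t}|-|\ip{Z_t}{y_t}|\big)
 &\le2\,\E\sup_{\|y\|\le1}\sum_t\varepsilon_t|\ip{Z_t}{y_t}|\\
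 &\le2\,\E\sup_{\|y\|\le1}\sum_t\varepsilon_t\ip{Z_t}{y_t}.
\end{align*}
By \cref{eq:width}, this is at most $1/20$ when $A$ is large. Fix a $Z$ for
which the supremum on the left is at most $1/20$. Khintchine's inequality
states that $\E|\ip{Z_t}{y_t}|\ge\|y_t\|_2/\sqrt3$. By homogeneity, every $y$
satisfies
\[
 \sum_t|\ip{Z_t}{y_t}|\ge\tfrac12\sum_t\|y_t\|_2-\tfrac\lambda{20}\TV(y).
\]
Put $\Delta=\sum_{t=1}^T\|y_t-y_{t-1}\|_1$. Then $\TV(y)\le\Delta$ and
$\|y_t\|_2\ge(\|y_0\|_1-\Delta)/\sqrt m$. The right side is therefore at least
$\lambda(\frac12\|y_0\|_1-\Delta)$. Dividing by $\lambda$ and using
$\lambda\ge\sqrt m$ proves the lemma.
\end{proof}

\begin{proof}[Proof of \cref{thm:lower}]
Let $r$ be the largest power of two with $r^2\le\min\{L+1,n^{2/3}\}$. Take $Z$
from \cref{lem:rigid} with $m=r^2$. There are two cases.
\begin{enumerate}
\item[(i)] If $L+1\le n^{2/3}$, set $b=\lfloor n/r^3\rfloor$. Here $T\ge4r^2>L$.
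\item[(ii)] Otherwise set $b=1$ and fix all $\sigma_i^j=1$. This system is
deterministic.
\end{enumerate}
In both cases between $n/8$ and $n$ units are in use, so $\OPT_C=\Theta(nH)$.

Fix a policy with foresight $L$. Set $\xi_i(h)=-1$ if unit $i$ runs in the
evening of day $h$, and $\xi_i(h)=1$ otherwise. Let $o_h$ be the number of
units in use that are idle for all of day $h$. A unit whose sign changes from
$-1$ to $1$ is idle on the second day, since it cannot run that morning. The
directions of a unit's sign changes alternate. So the total number $\phi$ of
sign changes satisfies
\begin{equation}\label{eq:flips}
 \phi\le2\sum_ho_h+n .
\end{equation}

We next bound the excess cost $e_h=\frac1Q\sum_t|D_t-P_t|$ of day $h$.
Consider the units available in period $t$ of a shift. Suppose that $\alpha$
of them run that morning, $\beta$ run that evening, and $o$ are idle. Their
signs sum to $X_t=\alpha+o-\beta$. Output in period $t$ is at most $\alpha$ in
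the morning and at most $\beta$ in the evening. In one of the two shifts, the
shortage is therefore at least
\[
 \frac{\alpha+\beta+o}2-\min\{\alpha,\beta\}=\frac{|\alpha-\beta|+o}2 .
\]
This is at least $|X_t|/2$ for $t\le q$, and at least $o_h/2$ for $q<t\le2q$.

Let $S_{g,h}$ be the sum of the signs $\xi_i(h)$ of units arriving in period
$2g-1$, minus the same sum for period $2g$. With $X_0=0$, we have
$S_{g,h}=2X_{2g-1}-X_{2g-2}-X_{2g}$. Hence
$\sum_g|S_{g,h}|\le2\sum_{t\le q}|X_t|$. Since $Q=8q=16r$,
\begin{equation}\label{eq:excess}
 e_h\ge\frac1{64r}\sum_g|S_{g,h}|+\frac{o_h}{16}.
\end{equation}

Fix a group $g$ and a complete block $j\ge3$. For any day $h$, define
$y(h)\in\R^m$ by letting its $k$th entry be $\sum_i\sigma_i^j\xi_i(h)$, summed
over class $k$ of the group. If $h$ is day $t$ of block $j$, put $y_t=y(h)$.
Then $S_{g,h}=\ip{Z_t}{y_t}$. Let $y_0$ be the value of $y(h)$ on the last day
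of block $j-2$.

In case (i), $L<T$, so decisions through block $j-2$ are independent of
$\sigma^j$. Khintchine's inequality then gives $\E\|y_0\|_1\ge m\sqrt{b/3}$. In
case (ii), $\|y_0\|_1=m$, so the same bound holds. Moreover,
$\sum_t\|y_t-y_{t-1}\|_1$ is at most twice the number of sign changes of group
$g$ that take effect in blocks $j-1$ and $j$.

Apply \cref{lem:rigid} and sum over $g$ and $j$. Each sign change is counted
for at most two blocks, so
\[
 \E\Big[\frac1r\sum_{g,h}|S_{g,h}|+4\phi\Big]
 \ge\frac12\big(\lfloor H/T\rfloor-2\big)\,rm\sqrt{b/3}.
\]
By \cref{eq:flips,eq:excess}, the left side is at most $128\,\E\sum_he_h+4n$.
Since $T=Am$, it follows that $\E\sum_he_h\ge cHr\sqrt b$ for large $H$. By
\cref{eq:daycost}, $\E\sum_he_h$ is the policy's cost minus $\OPT_C$.

In case (i), $r\sqrt b\ge\sqrt{n/(2r)}\ge\sqrt{n/2}\,(L+1)^{-1/4}$. In case
(ii), $r\sqrt b=r>n^{1/3}/2$. In each case this is, up to a constant, the
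larger of the two terms in the theorem.
\end{proof}

\begin{corollary}\label{cor:horizon}
Assume (A1)--(A3). For $L\ge1$, a rolling relax-and-round policy with
foresight $L$ has expected cost at most
$\OPT_\infty+C\kappa H\big(n/L+(Vn)^{1/3}\big)$. Conversely, suppose that
$\OPT_L\le\OPT_\infty+\gamma Hn^{1/3}$ for all instances with $n$ units and
$V=\kappa=3$, where $\gamma\ge1$. Then $L+1\ge c\gamma^{-4}n^{2/3}$.
\end{corollary}

\begin{proof}
The first part uses the fixed-horizon argument of online control
(cf.~\cite{lin}). Split time into windows of $L$ epochs. When a window begins,
its data are known. Minimize its cost, to a small tolerance, over mixtures of
schedules that are feasible through its end. Allow these schedules to enter
the window in any reachable state. The infimum is at most the clairvoyant
optimum's cost on that window. Choose labels within the window by
\cref{alg:round} with unlimited foresight, and splice. Changing windows adds
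at most $n$ label changes on each of at most $H/L$ occasions. The bound
follows from \cref{eq:splice,eq:error,eq:changes}.

For the converse, take the system in \cref{thm:lower}. \cref{thm:upper} gives
$\OPT_\infty\le\OPT_C+CHn^{1/3}$. Hence
$c\sqrt n\,(L+1)^{-1/4}\le(\gamma+C)n^{1/3}$, which rearranges to the claim.
\end{proof}

\section{Exact feasibility}\label{app:hard}

\cref{alg:round} may change many labels in the same epoch. This is harmless
for total cost but can violate a hard constraint. In the deterministic case we
avoid it by staggering the changes.

\begin{theorem}\label{thm:uniform}
Consider a deterministic instance satisfying (A1) and (A2). From any relaxed
plan $\mu$, one can compute in expected polynomial time feasible schedules
whose total profiles $s_h$ satisfy
\[
 \max_h\|s_h-f_h(\mu)\|_\infty\le C_1(Vn)^{1/3},
\]
where $C_1$ is an absolute constant.
\end{theorem}

\begin{proof}
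If $n<\sqrt V$, any schedules have error at most $n\le(Vn)^{1/3}$. Otherwise,
for this proof only, set
\[
 J=\lfloor\log_8(n/\sqrt V)\rfloor,\qquad N_j=8^{-j}n,\qquad\ell_j=4^{J-j}.
\]
Then $N_j/\ell_j\le8\sqrt V\,2^{J-j}$, $N_{J+1}<\sqrt V$, and
$\sqrt V\,2^J\le(Vn)^{1/3}$.

A \emph{piece} consists of a unit, an interval $I$ of epochs, and a
distribution on that unit's labels. Its mass is one minus its largest
probability. The intervals of a unit's pieces partition the horizon. Each cut
between two consecutive pieces carries a fixed \emph{anchor} label.

To track label changes, append two flag coordinates to every epoch. The
extended profile of a piece under label $\omega$ is $f_{i,h}(\omega)$ for
$h\in I$, and zero outside $I$. The first flag in its first epoch is $1$ if
the piece has a left anchor different from $\omega$. The second flag in its
last epoch is $1$ if it has a right anchor different from $\omega$. All other
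flags are $0$. The extended profile has variation at most $V|I|+4\le5V|I|$.

Let $G$ be the sum, over all pieces, of the expected extended profiles.
Initially each unit is one piece with distribution $\mu_i$. So $G$ consists of
the vectors $f_h(\mu)$ and zero flags.

We perform rounds $j=0,\dots,J$ with the following invariant. Before round
$j$, the pieces are partitioned into batches of mass at most $N_j$, and each
block of length $\ell_j$ meets pieces from at most two batches. Initially
there is a single batch. A round has three steps.

\emph{Cut.} Within each batch, assign the pieces one at a time to the residue
modulo $\ell_j$ that has the least mass so far. Each residue receives mass at
most $N_j/\ell_j+1$. Cut each piece just before every epoch with its residue,
other than its first epoch. The new pieces inherit its distribution, and each
new anchor is its most likely label. Old anchors are kept. Only the flags of
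$G$ change, each by at most $2(N_j/\ell_j+1)$.

\emph{Regroup.} Form one batch for each block of length $\ell_j$, consisting
of the pieces that start in it. An old piece yields at most two such pieces,
and the old pieces involved come from at most two batches. So each new batch
has mass at most $N\doteq4N_j$. Pieces now have length at most $\ell_j$. Hence
each block of length $\ell_j$, and each of its sub-blocks, meets at most two
batches.

\emph{Repair.} In each batch, sample labels and solve \cref{eq:repair}, with
pieces in place of units and extended profiles as the vectors $g_i$. Use
$W=5V\ell_j$ and $\Lambda=N/(64^2C_0^2\sqrt W)$. \cref{lem:repair} gives
$\E R\le N/64$. Repeat until $R\le N/32$, which takes at most two attempts in
expectation, and adopt the distributions $\nu$. The batch now has mass at most
$N/32=N_{j+1}$, which restores the invariant. Its contribution to $G$ moves by
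at most $R/\Lambda\le128C_0^2\sqrt W$ in each coordinate, and only in epochs
that it meets.

In total, round $j$ moves each coordinate of $G$ by at most
$C\sqrt V\,2^{J-j}$. After round $J$, give each piece its most likely label.
This moves each coordinate by at most $2N_{J+1}<2\sqrt V$. Summing the
geometric series, the total movement is at most $C(Vn)^{1/3}$.

On the original coordinates, this bounds $\|f_h(x(h))-f_h(\mu)\|_\infty$. If a
unit changes label between epochs $h-1$ and $h$, then one of the two labels
differs from the anchor at that cut. So $k_h$ is at most the sum of two flags
of $G$, and $k_h\le C(Vn)^{1/3}$. \cref{eq:splice} completes the proof.
\end{proof}

In the \emph{hard-constrained problem}, the first coordinate of each profile
is cost. We minimize total cost, subject to a given lower bound on every other
coordinate of every $f_h(x)$. An upper bound can be written in this form by
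replacing a coordinate by one minus itself. Let $\OPT$ and $\OPT_C$ be the
optimal values over schedules and over relaxed plans. The system has
\emph{margin} $\eta\in(0,1]$ if some relaxed plan exceeds every lower bound by
at least $\eta n$.

\begin{corollary}\label{cor:hard}
Suppose that a deterministic hard-constrained problem satisfies (A1) and (A2),
and has margin $\eta$ with $\eta n\ge C_1(Vn)^{1/3}$. Then it is feasible, and
\[
 \OPT-\OPT_C\le2C_1H(Vn)^{1/3}/\eta .
\]
The order $Hn^{1/3}$ is attained with $V=4$, $\eta=1/4$ and $\OPT_C=\Theta(nH)$.
\end{corollary}

\begin{proof}
Put $\Delta=C_1(Vn)^{1/3}$. Mix any feasible relaxed plan with the plan that
gives the margin, using weight $\Delta/(\eta n)$ on the latter. The mixture has
slack at least $\Delta$ in every constraint, and costs at most $H\Delta/\eta$
more. Rounding it by \cref{thm:uniform} preserves feasibility and adds at most
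$H\Delta$ to the cost.

For the lower bound, take the deterministic system of \cref{thm:lower} with
$n'$ units, and forbid unserved energy. Add $n'$ peaking units with output in
$\{0,1\}$ and energy cost $2$. Each may run for any one interval per day,
independently of other days. Running them all exceeds the load by at least
$n'/2$, so the system of $n=2n'$ units has margin $1/4$. Any feasible schedule
costs at least \cref{eq:daycost}, evaluated at the output of the original
units. The relaxed optimum is unchanged. The gap is therefore at least
$cHn^{1/3}$. Halving all costs puts the profiles in $[0,1]^d$ with variation at
most $4$.
\end{proof}
\end{appendices}

\end{document}
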